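\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,amssymb,amsthm,booktabs,dsfont}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ba}{{\bm a}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Plan}{\mathsf{Plan}}
\newcommand{\Heff}{H_{\mathsf{eff}}}

\title{Tight Planning Horizons for Multi-Agent\\ Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

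\begin{document}
\maketitle

\begin{abstract}
In a robust Markov game (RMG), each agent optimizes against its own worst-case transition model.
For tabular RMGs with contamination level $R$ and a fixed number of agents, a coarse correlated equilibrium (CCE) can be learned at the single-agent cost, and $R$ enters that cost only through the shortened horizon $\min\{H,1/R\}$.
We show that both conclusions fail when the state space is too large to enumerate.
For $R\le1/4$, we determine, up to logarithmic factors in the exponent, how many simulator calls it takes to produce one action of a Markov $\varepsilon$-robust CCE on an arbitrarily large state space. The answer is
\[
\exp\Big(\widetilde\Theta\Big(\min\Big\{H,\frac{H}{R\varepsilon}\Big\}\Big)\Big),
\]
under both contamination and total variation uncertainty, and already for two agents with two actions each.
One agent needs only $\exp(\widetilde\Theta(\min\{H,1/R\}))$ calls.
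At fixed $R$, a second agent therefore raises the cost from at most quasi-polynomial to exponential in $H/\varepsilon$.
Two-player zero-sum RMGs have the smaller exponent under contamination and the larger one under total variation.
The lower bound allows preprocessing and arbitrary generative-model queries, and it extends to standard Markov games that restart with probability $R$ at every step.
\end{abstract}

\section{Introduction}

Robust Markov games (RMGs) model agents who train in a simulator that they do not fully trust.
Each agent evaluates a joint policy by its worst return over a set of transition kernels around the nominal one, and the usual goal is a Markov $\varepsilon$-robust coarse correlated equilibrium (CCE).
For $R$-contamination sets, \citet{jiao} showed that
\begin{equation}\label{eq:tabular}
\widetilde O\Big(\frac{H^3LS\sum_{i=1}^mA_i}{\varepsilon^2}\Big)\ \text{ samples suffice,}\qquad\text{where }L:=\min\Big\{H,\frac1R\Big\}.
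\end{equation}
Here $H$ is the horizon, $S$ is the number of states, and $A_i$ is the number of actions of agent $i$.
Their matching lower bound comes from a single-agent problem.
Two lessons emerge: a few additional agents cost essentially nothing, and robustness makes $L$ the relevant time scale.

The algorithm behind \eqref{eq:tabular} samples every state.
This is seldom possible in a multi-agent system, whose state records the configuration of all agents.
\citet{jiao} close by asking about local access to the simulator and about other uncertainty sets, such as total variation (TV) balls.
For one agent, the classical use of local access is decision-time planning: simulate forward from the current state, act, and repeat.
Its cost per decision is independent of $S$ and exponential in an effective horizon \citep{kmn}.
Planning suits robust problems well, since the planner can start afresh wherever nature sends it.
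Its feasibility depends on the exponent, which leads to our question:
\emph{is $L$ the effective horizon of a robust Markov game?}

There is good reason to expect so.
The contaminated Bellman backup is $(1-R)PV+R\min V$, and its second term does not depend on the action.
The agents thus face the incentives of a game with discount factor $1-R$, in which rewards more than $\widetilde O(L)$ steps away are negligible.
Nevertheless, the answer is no.
A distant event may decide a close call for one agent. That agent's choice may matter greatly to another, and so decide an earlier close call.
Such a chain does not weaken with its length.
A planner can cut it only by tolerating mistakes, and mistakes at all $H$ steps count, because nature may restart the game at any time.
We find the resulting trade-off.

\subsection{Our contributions}

Define
\[
\Heff:=\min\Big\{H,\frac{H}{R\varepsilon}\Big\}.
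\]
Our results are summarized in Table~\ref{tab:results}.
\begin{itemize}
\item
Our main result is a lower bound.
For two-player general-sum RMGs with contamination, every planner for Markov $\varepsilon$-robust CCEs needs, up to a constant factor,
\[
\min\Big\{\frac{\sqrt S}{H^3},\ \exp\big(\widetilde\Omega(\Heff)\big)\Big\}
\]
simulator calls, either in preprocessing or for a single decision.
The bound is information-theoretic, and the planner may query any state.
For fixed $R$ and $\varepsilon\ge1/R$, the second term is exponential in the inverse per-step accuracy $H/\varepsilon$.
For $\varepsilon\le1/R$, robustness does not shorten the horizon at all, up to logarithmic factors.
\item
We give a matching planner. It makes $\exp(\widetilde O(\Heff))$ calls per decision under contamination or TV uncertainty.
It uses only local access, needs no coverage assumption, and its number of calls depends on neither $S$ nor $m$.
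\item
For two-player zero-sum RMGs, the uncertainty set decides the exponent.
It is $\widetilde\Theta(L)$ under contamination, as for one agent, and $\widetilde\Theta(\Heff)$ under TV.
\item
The lower bound carries over to standard Markov games with restarts.
Its proof also shows that stationary CCEs of discounted games have no planner whose cost is independent of $S$, even at constant accuracy and discount.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
\toprule
Agents & Contamination & Total variation\\
\hline
one & $\min\{H,1/R\}$ & $\min\{H,1/R\}$\\
two, zero-sum & $\min\{H,1/R\}$ & $\min\{H,H/(R\varepsilon)\}$\\
two or more, general-sum & $\min\{H,H/(R\varepsilon)\}$ & $\min\{H,H/(R\varepsilon)\}$\\
\bottomrule
\end{tabular}
\caption{The logarithm of the optimal number of simulator calls per decision, in the worst case over $S$, for $R\le1/4$ and $\varepsilon\le c_0H$.
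By Theorems~\ref{thm:upper}--\ref{thm:lower}, every entry is tight up to factors polylogarithmic in $\max_iA_i$, $L$ and $H/\varepsilon$.}
\label{tab:results}
\end{table}

\subsection{Related works}

\paragraph{Planning with a simulator.}
\citet{kmn} introduced sparse sampling for discounted MDPs and showed that its exponential dependence on the horizon is necessary.
\citet{beck} obtained a cost polynomial in the inverse accuracy at a fixed discount.
The closest earlier work is by \citet{kms}.
They extended sparse sampling to finite-horizon general-sum games at cost $\exp(\widetilde O(H))$, and reported that discounted value iteration need not converge in such games.
That is a statement about one algorithm, whereas our lower bound applies to all planners.

\paragraph{Standard Markov games.}
\citet{li} obtained the tabular minimax rate for a fixed number of agents.
Computing stationary CCEs of discounted games is PPAD-hard \citep{dgz,jms}, and from these papers we take the idea of encoding gates by turn-based decisions.
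Our hard games, by contrast, are solved by backward induction once their transition table is known.
The examples of \citet{levy} and \citet{simon}, where measurable equilibria fail to exist on infinite spaces, also rest on long chains of best responses.

\paragraph{Robust Markov games.}
Tabular guarantees with a generative model appear in \citet{shia}, \citet{shib}, \citet{jiao} and \citet{wang}. All are at least linear in $S$.
\citet{gai} and \citet{ghosh} treat large state spaces under function approximation assumptions.
\citet{lu} show that nominal trajectories alone do not suffice for robust learning, because nature may lead to unvisited states.
\citet{mcmahan} prove that reward uncertainty makes zero-sum games as hard computationally as general-sum games.
Our TV result is a query-complexity counterpart that uses only transition uncertainty.

\paragraph{Proof techniques.}
The lower bound adapts three ideas from other areas: noise sensitivity of iterated threshold functions \citep{bks,odonnell}, depth-robust graphs with edges at all length scales \citep{egs,abh}, and exposing frequently queried entries of a random oracle in advance \citep{ir}.

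\paragraph{Notations and organization.}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$.
The expression $x\pm y$ stands for some number in $[x-y,x+y]$.
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which we do not optimize, and $1/0=\infty$.
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:results} gives the planner and the theorems.
Section~\ref{sec:analysis} proves the main lower bound, and Section~\ref{sec:discussion} discusses its limits.
The remaining proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Standard Markov games}

A Markov game has $m$ agents, a state space $\cS$ of size $S$, action sets $\mathcal A_i$ of size at most $A$ (where $A\ge2$), and a horizon $H$.
If the joint action $\ba$ is played in state $s$ at step $h$, agent $i$ receives $r_{i,h}(s,\ba)\in[0,1]$, and the next state has law $P^0_{h,s,\ba}$.
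The game is \emph{zero-sum} if $m=2$ and $r_{1,h}+r_{2,h}=1$.
It is \emph{turn-based} if, at each $(h,s)$, the rewards and the transition depend on the action of at most one agent.

\paragraph{Markov policies.}
A Markov policy $\pi$ assigns to each $(h,s)$ a possibly correlated distribution $\pi_h(s)$ over joint actions.
Its marginal on the agents other than $i$ is $\pi_{-i,h}(s)$.

\subsection{Robust Markov games}

\paragraph{Uncertainty sets.}
Nature may replace each row $P=P^0_{h,s,\ba}$, separately, by an element of
\begin{align*}
\mathcal U(P)&=\{(1-R)P+RP':P'\in\Delta(\cS)\} &&\text{(contamination), or}\\
\mathcal U(P)&=\{P'\in\Delta(\cS):\tfrac12\|P'-P\|_1\le R\} &&\text{(TV)}.
\end{align*}

\paragraph{Robust value functions.}
Fix a Markov policy $\pi$.
Let $V^\pi_{i,h}$ be the worst-case return of agent $i$ from step $h$, and let $V^\star_{i,h}$ be its worst-case return when it best responds to $\pi_{-i}$.
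Both vanish at step $H+1$ and obey the robust Bellman equations \citep{iyengar,shia}:
\begin{equation}\label{eq:bellman}
\begin{aligned}
V^\pi_{i,h}(s)&=\E_{\ba\sim\pi_h(s)}\Big[r_{i,h}(s,\ba)+\inf_{P\in\mathcal U(P^0_{h,s,\ba})}PV^\pi_{i,h+1}\Big],\\
V^\star_{i,h}(s)&=\max_{a_i}\E_{\ba_{-i}\sim\pi_{-i,h}(s)}\Big[r_{i,h}(s,\ba)+\inf_{P\in\mathcal U(P^0_{h,s,\ba})}PV^\star_{i,h+1}\Big].
\end{aligned}
\end{equation}

\paragraph{Equilibria.}
As in \citet{jiao}, $\pi$ is an \emph{$\varepsilon$-robust CCE} if
\[
\gap(\pi):=\max_{i,s}\big\{V^\star_{i,1}(s)-V^\pi_{i,1}(s)\big\}\le\varepsilon .
\]
If $\pi$ is also a product policy, it is an \emph{$\varepsilon$-robust Nash equilibrium} (NE).

\paragraph{Sampling mechanism: planning with a simulator.}
A simulator call at $(h,s,\ba)$ returns the rewards of all agents and an independent sample from $P^0_{h,s,\ba}$.
A \emph{planner with budget} $q\in\{1,2,\dots\}$ works in two phases.
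\begin{enumerate}
\item In preprocessing, it makes at most $q$ calls and writes a read-only memory of any size, which may include random bits.
\item Whenever it is given a pair $(h,s)$, it makes at most $q$ further calls, using the memory and fresh randomness, and returns a joint action.
\end{enumerate}
Calls may be adaptive and may be made at any step, state and action. Computation is free.
Given the memory, the laws of the returned actions form a Markov policy $\pi$.
The planner is \emph{$\varepsilon$-sound} for a class of games if, in every game of the class, $\gap(\pi)\le\varepsilon$ with probability at least $3/4$ over the preprocessing.

This model contains both sparse sampling, which skips the first phase, and tabular algorithms such as the one behind \eqref{eq:tabular}, which make no calls in the second.

\section{Planning in robust Markov games}\label{sec:results}

\subsection{Algorithm description}

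Write $\gamma=1-R$.
For a distribution $\nu$ on $\mathbb R$ with quantile function $\mathsf{qu}_\nu$, define
\[
\Phi(\nu)=\gamma\int_0^1\mathsf{qu}_\nu(u)\,du\quad\text{(contamination)},\qquad
\Phi(\nu)=\int_0^\gamma\mathsf{qu}_\nu(u)\,du\quad\text{(TV)}.
\]
Let $\phi(P,V)$ be $\Phi$ applied to the law of $V(s')$ with $s'\sim P$.
In both models,
\begin{equation}\label{eq:backup}
\inf_{P'\in\mathcal U(P)}P'V=\phi(P,V)+R\min V .
\end{equation}
For TV, this holds because $P'\in\mathcal U(P)$ exactly when $P'$ and $P$ dominate a common measure of mass $\gamma$.
Nature therefore removes the most valuable mass $R$ and places it on a minimizer of $V$.

The term $R\min V$ involves all states, but it is the same for every action.
Algorithm~\ref{alg} omits it and solves the remaining game up to a cutoff step $\bar h$.
The recursion is that of \citet{kms}.
At each state, the agents run EXP3 \citep{auer} on plug-in backups computed from a shared batch, much as in \citet{wang}.

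\begin{algorithm}[ht]
\caption{$\Plan(h,s,\bar h)$, with batch size $M$ and $K$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE If $h>\bar h$, return the values $\widehat W_i=0$, $i\in[m]$.
\FOR{each of $M$ independent repetitions}
\STATE Give every agent a new copy of EXP3.
\FOR{each of $K$ rounds}
\STATE Each agent draws its action from its copy. Call the joint action $\ba$.
\STATE Call the simulator $M$ times at $(h,s,\ba)$ to get the rewards $r_i$ and states $s'_1,\dots,s'_M$.
\STATE Run $\Plan(h+1,s'_j,\bar h)$ independently for $j\in[M]$. Let $\widehat\nu_i$ be the empirical law of the $M$ values returned for agent $i$.
\STATE Set $X_i=r_i+\Phi(\widehat\nu_i)$ and give the reward $X_i/L$ to the copy of agent $i$.
\ENDFOR
\ENDFOR
\STATE Return one of the $MK$ joint actions, chosen uniformly, and the averages $\widehat W_i$ of the $MK$ numbers $X_i$.
\end{algorithmic}
\end{algorithm}

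\paragraph{Choice of the cutoff.}
With \emph{fixed blocks}, we cut $[H]$ into consecutive blocks of length $B$, the last possibly shorter, and let $\bar h$ be the end of the block containing $h$.
With a \emph{receding horizon}, we let $\bar h=\min\{H,h+B-1\}$, and each agent takes its own action from an independent run.
Neither version uses preprocessing.

\subsection{Main results}

Let $\iota=\log(2ALH/\varepsilon)$. Throughout, $c$, $c_0$ and $C$ are positive universal constants.
The first two theorems are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $R\in[0,1]$ and $\varepsilon\in(0,H]$.
Under either uncertainty model, and for any $m$ and $S$, Algorithm~\ref{alg} with fixed blocks and suitable $B,K,M$ implements an $\varepsilon$-robust CCE with at most $\exp(C\Heff\,\iota)$ calls per decision.
\end{theorem}

The next theorem is the benchmark. It identifies the cases in which the classical analysis of sparse sampling survives.

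\begin{theorem}\label{thm:easy}
Consider single-agent problems under either uncertainty model, or zero-sum games under contamination.
\begin{enumerate}
\item[(i)] For $R\in[0,1]$ and $\varepsilon\in(0,H]$, Algorithm~\ref{alg} with a receding horizon and suitable $B,K,M$ implements an $\varepsilon$-robust NE with at most $\exp(CL\iota^2)$ calls per decision.
\item[(ii)] For $H,S\ge16$, $R\in[0,1/4]$ and $\varepsilon\le c_0H$, every $\varepsilon$-sound planner has budget $q\ge c\min\{\sqrt S,2^{L/8}\}$, even when $A=2$.
\end{enumerate}
\end{theorem}

Our main theorem shows that in every other case of Table~\ref{tab:results}, the much larger exponent of Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
Let $H,S\ge16$, $R\in[0,1/4]$ and $0<\varepsilon\le c_0H$.
Consider turn-based games with $S$ states, two agents and two actions per agent, in either of the following classes:
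\begin{enumerate}
\item[(a)] general-sum games under contamination;
\item[(b)] zero-sum games under TV.
\end{enumerate}
Every planner that is $\varepsilon$-sound for the class has budget
\begin{equation}\label{eq:lower}
q\ \ge\ c\min\bigg\{\frac{\sqrt S}{H^3},\ \exp\Big(\frac{c\,\Heff}{\log^{13}L}\Big)\bigg\}.
\end{equation}
\end{theorem}

To read these bounds, fix $R\in(0,1/4]$ and $A$, let $\varepsilon=\epsilon H$, and take $H$ and $S$ large.
One agent needs at most $\exp(O(\log^2(1/\epsilon)))$ calls.
Two agents need between $\exp(\Omega(1/\epsilon))$ and $\exp(O(\epsilon^{-1}\log(1/\epsilon)))$.
Moreover, once $\Heff$ exceeds a large multiple of $\log S$, the first term of \eqref{eq:lower} is the smaller one.
In that regime, no planner improves more than quadratically on the $S$-dependence of solving the entire game through \eqref{eq:tabular}.

The hard instances also give lower bounds without robustness. The proof is in Appendix~\ref{app:cor}.

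\begin{corollary}\label{cor:standard}
Consider standard turn-based games with two agents and two actions each.
\begin{enumerate}
\item[(i)] Take $H,S,R,\varepsilon$ as in Theorem~\ref{thm:lower}, and suppose that every transition puts mass at least $R$ on one known state.
Then \eqref{eq:lower} holds for planning a Markov $\varepsilon$-CCE.
\item[(ii)] There is a universal $\varepsilon_0>0$ such that, in infinite-horizon games with discount $3/4$ and $S\ge16$ states, planning a stationary policy that is an $\varepsilon_0$-CCE from every state requires $q\ge c\sqrt S/\log^3S$.
\end{enumerate}
\end{corollary}

\section{Analysis}\label{sec:analysis}

We build a game in which the best responses evaluate a random network of threshold gates, one layer per step.
An $\varepsilon$-robust CCE must evaluate all but $\widetilde O(\varepsilon)$ layers nearly correctly.
Each correct layer halves the amount of noise that suffices to change the decisions.
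The edges of the network have all lengths up to about $L$, so a few incorrect layers cannot interrupt this process.
Some stretch of $\widetilde\Omega(\Heff)$ layers then produces decisions that respond to exponentially small noise.
A planner that makes few calls cannot be this sensitive.

\subsection{Notations and technical lemmas}

\paragraph{Reduced values.}
Let $\Gamma_h=\sum_{t=h}^H\gamma^{t-h}\le L$, with $\Gamma_{H+1}=0$.
The map $V\mapsto\phi(P,V)$ is monotone, depends only on the support of $P$, and satisfies
\begin{equation}\label{eq:shift}
\phi(P,0)=0,\qquad \phi(P,V+a)=\phi(P,V)+\gamma a\quad\text{for } a\in\mathbb R .
\end{equation}
Define the \emph{reduced values} $W^\pi_{i,h}$ and $W^\star_{i,h}$ by the recursions \eqref{eq:bellman}, with each infimum replaced by $\phi(P^0_{h,s,\ba},\cdot)$.
They lie in $[0,\Gamma_h]$. Put $g_{i,h}=W^\star_{i,h}-W^\pi_{i,h}$.
The following two lemmas are proved in Appendix~\ref{app:lemmas}.

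\begin{lemma}\label{lem:reduce}
For $\diamond\in\{\pi,\star\}$, we have $V^\diamond_{i,h}=W^\diamond_{i,h}+R\sum_{t=h+1}^H\min W^\diamond_{i,t}$.
Moreover, with $\bar g_h=\max_{i,s}g_{i,h}(s)$,
\[
\gap(\pi)\le\bar g_1+R\sum_{h=2}^H\bar g_h,\qquad\text{and}\qquad \Gamma_1+R\sum_{h=2}^H\Gamma_h=H .
\]
\end{lemma}

We control where nature restarts the game by means of a trap.
A state $z$ is a \emph{trap for agent $i$ with exit $s_\circ\ne z$} if the following hold.
\begin{itemize}
\item State $z$ pays agent $i$ zero. Every other state pays it at least $1/4$ and never leads to $z$ under $P^0$.
\item From $z$, the nominal chain moves to $s_\circ$ with probability $p$ and otherwise stays. Here $p=\frac1{4L}$ under contamination and $p=R+\frac{\gamma}{4L}$ under TV.
\end{itemize}

\begin{lemma}\label{lem:trap}
Let $R\le1/4$, and let $z$ be a trap for agent $i$ in a turn-based game.
For every Markov policy, $g_{i,t}\ge0$, the state $z$ minimizes both $W^\pi_{i,t}$ and $W^\star_{i,t}$, and
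\[
V^\star_{i,1}(z)-V^\pi_{i,1}(z)\ \ge\ \frac1{8L}\sum_{t=2}^Hg_{i,t}(s_\circ).
\]
\end{lemma}

\paragraph{Random threshold networks.}
Fix positive integers $n,N,\ell$, a set $\cH$ of $n$ consecutive integers called \emph{layers}, and weights $w_{h,h'}\in[1/8,1]$ for layers with $0<h'-h\le\ell$. Put
\[
\Lambda=\sum_{d=1}^\ell\frac1d,\qquad b=\big\lceil2^{13}\sqrt\Lambda\,\big\rceil,\qquad k=b^6 .
\]
For each layer $h$ and each \emph{owner} $i\in\{1,2\}$ there is a set $\cV_{h,i}$ of $N$ \emph{nodes}. Let $\cV$ be the set of all $2nN$ nodes.

Each node $v\in\cV_{h,i}$ carries a random \emph{record} $G_v$.
It consists of a threshold $\theta_v$, uniform on $[-b,b]$, and $2k$ \emph{children} $c_{v,a,j}$, indexed by $a\in\{0,1\}$ and $j\in[k]$.
For each $d\in[\ell]$ with $h+d\in\cH$, a child is, with probability $1/(2d\Lambda)$, a uniform element of $\cV_{h+d,3-i}$.
With the remaining probability, which is at least $1/2$, it is a null symbol $\bot$.
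All these choices are independent. Write $G=(G_v)_{v\in\cV}$.

Consider an assignment $x\in[0,1]^{\cV}$ and a node $v$ in layer $h$.
For a child $c$ in layer $h'$, put $U_c=w_{h,h'}x_c$, and put $U_\bot=0$. Define
\begin{equation}\label{eq:gate}
Y_v=\theta_v+\frac1{\sqrt k}\sum_{j=1}^k\big(U_{c_{v,1,j}}-U_{c_{v,0,j}}\big),\qquad
\err_v=Y_v^+-x_vY_v=|Y_v|\,\big|x_v-\mathds 1\{Y_v>0\}\big| .
\end{equation}
Note that $\err_v$ is $1$-Lipschitz in $Y_v$.
Let $\err_{h,i}$ be the average of $\err_v$ over $\cV_{h,i}$.
We call layer $h$ \emph{faulty} if $\max_i\err_{h,i}>b^{-9}$.

\begin{proposition}\label{prop:network}
For each node $v$, let $x_v(G)$ be the probability that some randomized algorithm $\mathsf{Alg}_v$ outputs $1$ after adaptively reading at most $q\ge1$ records.
Let $N\ge2^{15}n^3b^{36}q^2$ and $0<F\le n/4$.
If, with probability at least $3/4$ over $G$, the assignment $x(G)$ has at most $F$ faulty layers, then
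\[
q\ \ge\ \frac1{4b^4}\,2^{\frac16\min\{n,\ n\ell/F\}} .
\]
\end{proposition}

We first derive the theorem, and then prove the proposition in Section~\ref{sec:network}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\lambda=\log^{13}L$, and let $c_1$ be a small universal constant.
If $H<4L$ or $\varepsilon>c_1H/\lambda$, then $\Heff\lesssim\lambda L$.
In that case \eqref{eq:lower} follows from the instance used for Theorem~\ref{thm:easy}(ii), which is turn-based, zero-sum and hard under both uncertainty models (Appendix~\ref{app:needle}).
We may thus assume
\[
H\ge4L,\qquad L=1/R\ge4,\qquad \varepsilon\le c_1H/\lambda .
\]

\paragraph{Step 1: constructing the game.}
Draw a network with
\[
\cH=\{3,\dots,\lfloor H/2\rfloor\},\qquad \ell=\lfloor L/2\rfloor,\qquad N=2^{17}n^3b^{36}q^2 .
\]
Then $n\ge H/4$, $\ell\ge L/4$ and $b^{25}\lesssim\lambda$.
The weights do not affect the law of $G$ and are fixed in Step 2. Put $\kappa=b^{-13}$.

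The \emph{skeleton} of the game consists of the nodes, a \emph{hub} $s_\circ$, and four \emph{outcomes} $\sigma=(\sigma_1,\sigma_2)\in\{0,1\}^2$.
The bit $\sigma_i$ indicates a bonus for agent $i$, and we identify $\bot$ with the outcome $(0,0)$.
The hub and the nodes pay $1/2$ to both agents. Their skeleton kernel $P^{\mathsf{sk}}$ is as follows.
\begin{itemize}
\item At step $h-1$, the hub moves to a uniform node of layer $h$ if $h\in\cH$, and to $\bot$ otherwise.
\item A node $v\in\cV_{h,i}$ stays where it is at every step other than $h$.
At step $h$, its owner $i$ chooses $a\in\{0,1\}$.
With probability $\kappa$, the next state is $c_{v,a,j}$ for a uniform $j\in[k]$.
Otherwise it is an outcome with
\[
\sigma_{3-i}=a,\qquad \Pp(\sigma_i=1)=\frac{\kappa\,(b+a\theta_v)}{(1-\kappa)\sqrt k}\in[0,1].
\]
\end{itemize}
An action thus has a large effect on the other agent and a small effect on the owner.
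We complete the skeleton differently in the two cases.

\emph{Case (a).}
The hub and the nodes follow $P^{\mathsf{sk}}$.
Each outcome $\sigma$ is absorbing and pays $1/2+\sigma_i/4$ to agent $i$.
One more state $z$ is a trap for both agents, with exit $s_\circ$.

\emph{Case (b).}
Add absorbing states $o_1,o_2$, where $o_i$ pays $1/4$ to agent $i$ and $3/4$ to the other agent.
The hub and the nodes move to each of $o_1,o_2$ with probability $R$, and otherwise follow $P^{\mathsf{sk}}$.
Each outcome $\sigma$ pays $1/2$ to both agents, moves to $o_i$ with probability $R(1-\sigma_i)$ for $i=1,2$, and otherwise stays.
Finally, for each $i$, add a trap $z_i$ for agent $i$, with exit $s_\circ$, that pays $1$ to the other agent.
This game is zero-sum.

Either game has at most $2nN+9\lesssim H^6q^2$ states.
If that number exceeds $S$, then \eqref{eq:lower} already holds.
Otherwise we pad the game to $S$ states with absorbing states that pay $1/2$.

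\paragraph{Step 2: reducing both cases to one linear recursion.}
We claim that there are numbers $\beta\in[1-2R,1]$, $\mu_t$ and $\Theta_t$ with the following property.
For $W$ equal to $W^\pi_i$ or $W^\star_i$, put $J_t=4(W_t-\mu_t)$. Then $J_t(\sigma)=\sigma_i\Theta_t$ at the outcomes, and
\begin{equation}\label{eq:linear}
r_{i,t}(s,\ba)+\phi(P^0_{t,s,\ba},W_{t+1})=\mu_t+\frac\beta4\,P^{\mathsf{sk}}_{t,s,\ba}J_{t+1}
\quad\text{at the hub and the nodes.}
\end{equation}

In case (a), this is immediate with $\beta=\gamma$, $\mu_t=\Gamma_t/2$ and $\Theta_t=\Gamma_t$.

In case (b), all rewards reachable from the skeleton lie in $[1/4,3/4]$.
Hence every skeleton state has a value between $W_t(o_i)=\Gamma_t/4$ and $W_t(o_{3-i})=3\Gamma_t/4$.
Recall that $\phi$ discards the most valuable mass $R$.
At the hub or a node, it discards the move to $o_{3-i}$. This gives \eqref{eq:linear} with
\[
\beta=1-2R,\qquad \mu_t=\tfrac12+\tfrac R4\Gamma_{t+1}+\beta\mu_{t+1},\qquad \mu_{H+1}=0 .
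\]
At an outcome, $\phi$ discards the move to $o_{3-i}$ if there is one, and otherwise mass $R$ of the self-loop.
In both cases it keeps mass $R(1-\sigma_i)$ on $o_i$ and mass $\gamma-R(1-\sigma_i)$ on $\sigma$.
So $W_t(\sigma)=\mu_t$ if $\sigma_i=0$, and $W_t(\sigma)=\Gamma_t/2$ if $\sigma_i=1$.
The claim holds with $\Theta_t=2\Gamma_t-4\mu_t$. This sequence satisfies $\Theta_t=R\Gamma_{t+1}+\beta\Theta_{t+1}$, whose solution is
\[
\Theta_t=\frac L2\big(1-2\gamma^{H-t+1}+\beta^{H-t+1}\big).
\]

In both cases, $\Theta_t$ is nonnegative and nonincreasing in $t$.
Backward induction in \eqref{eq:linear} therefore gives $0\le J_t\le\Theta_t$ on the skeleton.
For $t\le H/2+1$ we have $\gamma^{H-t+1}\le e^{-2}$.
For such $t$, it follows that $\Theta_t\in[L/2,L]$ in case (a), and $\Theta_t\in[L/4,L/2]$ in case (b).
Also $\beta^\ell\ge(1-2R)^{1/(2R)}\ge1/4$. We may thus take the network weights to be
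\[
w_{h,h'}=\beta^{h'-h}\,\Theta_{h'+1}/\Theta_{h+1}\in[1/8,1].
\]

\paragraph{Step 3: bounding the number of faulty layers.}
Let $\pi$ be a Markov policy.
For a node $v$ in layer $h$, let $x_v$ be the probability that its owner plays $1$ at $(h,v)$.

Fix $v\in\cV_{h,i}$ and let $J$ be formed from $W^\pi_i$.
A child $c$ of $v$ in layer $h'$ is owned by the other agent, so \eqref{eq:linear} gives $J_{h'}(c)=\beta\Theta_{h'+1}(x_c\pm\kappa)$.
Since $c$ stays in place from step $h+1$ until step $h'$,
\[
J_{h+1}(c)=\beta^{h'-h-1}J_{h'}(c)=\Theta_{h+1}(U_c\pm\kappa).
\]
The last expression is also valid for $c=\bot$.
By \eqref{eq:linear}, the advantage of action $1$ over action $0$ for the owner of $v$, when $\pi$ is followed afterwards, is
\[
\frac{\beta\Theta_{h+1}}4\Big(\frac{\kappa}{\sqrt k}Y_v\pm2\kappa^2\Big)
=\frac{\beta\Theta_{h+1}}{4b^{16}}\big(Y_v\pm2b^{-10}\big).
\]
As $W^\star_i\ge W^\pi_i$, the number $g_{i,h}(v)$ is at least the gain from the best one-step deviation. Therefore
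\[
g_{i,h}(v)\ge\frac{\beta\Theta_{h+1}}{4b^{16}}\big(\err_v-2b^{-10}\big).
\]
Under $P^{\mathsf{sk}}$, the hub moves into $\cV_{h,i}$ with probability $1/2$, and $g_{i,h}\ge0$ at the other nodes.
Using \eqref{eq:linear} once more, together with $\beta\ge1/2$ and $\Theta_{h+1}\ge L/4$, we get
\begin{equation}\label{eq:faulty}
\err_{h,i}>b^{-9}\quad\Longrightarrow\quad
g_{i,h-1}(s_\circ)\ge\frac{\beta^2\Theta_{h+1}}{8b^{16}}\cdot\frac{b^{-9}}2\ge\frac{L}{256\,b^{25}} .
\end{equation}
Now apply Lemma~\ref{lem:trap} to each agent. If $\gap(\pi)\le\varepsilon$, the number of faulty layers is at most
\[
F:=2^{12}b^{25}\varepsilon .
\]
For $c_1$ small enough, $F\le n/4$.

\paragraph{Step 4: combining the above results.}
A simulator call can be answered by reading at most one record and tossing independent coins.
By averaging, we can fix all coins used in preprocessing, including those of the simulator, so that $\gap(\pi)\le\varepsilon$ with probability at least $3/4$ over $G$.
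Let $\mathsf{Alg}_v$ repeat this preprocessing, run the planner at node $v$ with fresh coins, and output the action of the owner.
It reads at most $2q$ records, and it outputs $1$ with probability $x_v$.

Proposition~\ref{prop:network} now gives $2q\ge2^{X/6}/(4b^4)$, where
\[
X=\min\Big\{n,\frac{n\ell}F\Big\}\gtrsim\min\Big\{H,\frac{HL}{\lambda\varepsilon}\Big\}\ge\frac{\Heff}\lambda .
\]
We also have $X\ge\min\{H/4,4\ell\}\ge L$, so $2^{X/12}\gtrsim b^4$.
Hence $q\gtrsim2^{X/12}$, which proves \eqref{eq:lower}.\qed

\subsection{Proof of Proposition~\ref{prop:network}}\label{sec:network}

\paragraph{Step 1: exposing the records that many algorithms read.}
The algorithms may coordinate by reading the same records. We remove this possibility by conditioning.

A \emph{probe} of $v$ reads $G_v$, and then runs $\mathsf{Alg}_v$ and the algorithms of all children of $v$.
It reads at most $q':=4kq$ records.
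Let $p_{v,u}(G)$ be the probability that it reads record $u$, and let $p_u(G)$ be the average of $p_{v,u}(G)$ over $v\in\cV$.
Then $\sum_up_u(G)\le q'$.

Suppose that $G$ and $G'$ differ only at $u$. A run that does not read $u$ is the same on both, so
\begin{equation}\label{eq:influence}
|x_v(G)-x_v(G')|\le p_{v,u}(G),\qquad |\err_v(G)-\err_v(G')|\le4b^3p_{v,u}(G).
\end{equation}
For the second bound, note that $\err_v\le|Y_v|\le2b^3$, which settles the case $u=v$.
If $u\ne v$, the value of each child moves by at most $p_{v,u}(G)$, so $Y_v$ moves by at most $2b^3p_{v,u}(G)$.

Run $T:=2^{10}n^3b^{24}q'$ independent probes from uniformly random nodes, and let $\cE$ be the set of records they read. We call these records \emph{exposed}.
Then $|\cE|\le Tq'\le N/2$. Since $p(1-p)^T\le1/T$ on $[0,1]$,
\[
\E\sum_{u\notin\cE}p_u(G)^2=\E\sum_up_u(G)^2\big(1-p_u(G)\big)^T\le\frac{q'}T .
\]
Apply Markov's inequality to this sum and to the conditional probability of having more than $F$ faulty layers.
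The two exceptional events have probabilities at most $1/4$ and $1/2$.
We can therefore fix a transcript of the probes, conditionally on which
\begin{equation}\label{eq:transcript}
\E\sum_{u\notin\cE}p_u(G)^2\le\frac{4q'}T,\qquad \Pp(\text{at most $F$ layers are faulty})\ge\frac12 .
\end{equation}
From now on, everything is conditional on this transcript.
The unexposed records are still independent and keep their original laws.

\paragraph{Step 2: noise sensitivity and concentration.}
Obtain $G^\rho$ from $G$ by resampling each unexposed record independently with probability $\rho$. Define
\[
\delta_{h,i}(\rho)=\frac1N\sum_{v\in\cV_{h,i}}\big(x_v(G)-x_v(G^\rho)\big)^2,\qquad D_{h,i}(\rho)=\E\,\delta_{h,i}(\rho).
\]
A run on $G$ meets a resampled record with probability at most $q\rho$. Hence
\begin{equation}\label{eq:stable}
D_{h,i}(\rho)\le q\rho .
\end{equation}
Let $x_v=\sum_Ix_v^{I}$ be the orthogonal decomposition of $x_v$ over sets $I$ of unexposed records \citep[Chapter~8]{odonnell}. Then
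\[
\E\big(x_v(G)-x_v(G^\rho)\big)^2=2\sum_I\|x_v^I\|_2^2\,\big(1-(1-\rho)^{|I|}\big).
\]
So $D_{h,i}$ is nondecreasing, concave and zero at $0$. In particular, $D_{h,i}(\rho/2)\ge D_{h,i}(\rho)/2$.

The pairs $(G_u,G^\rho_u)$ with $u\notin\cE$ are independent.
By \eqref{eq:influence}, replacing one pair changes $\err_{h,i}$ by at most $8nb^3p_u(G)$, and it changes $\delta_{h,i}(\rho)$ by at most $4n(p_u(G)+p_u(G^\rho))$.
The Efron--Stein inequality bounds a variance by half the sum of the expected squares of such changes. With \eqref{eq:transcript}, it gives
\begin{equation}\label{eq:variance}
\Var(\err_{h,i})\le\frac{128n^2b^6q'}T=\frac{b^{-18}}{8n},\qquad
\Var(\delta_{h,i}(\rho))\le\frac{128n^2q'}T\le b^{-24}.
\end{equation}

Call layer $h$ \emph{good} if $\E\,\err_{h,i}\le2b^{-9}$ for both $i$, and \emph{bad} otherwise.
By Chebyshev's inequality, with probability at least $3/4$, all $2n$ numbers $\err_{h,i}$ are within $b^{-9}$ of their means.
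On that event, every bad layer is faulty.
The event intersects the one in \eqref{eq:transcript}, so \emph{at most $F$ layers are bad}.

\paragraph{Step 3: good layers amplify sensitivity.}
Put $\tau=b^{-4}$. We prove two claims for every good layer $h$ and each owner $i$.
\begin{enumerate}
\item[(C1)] $D_{h,i}(1)\ge\tau$.
\item[(C2)] Let $\rho\le1/2$ and $t\in[\ell]$, with $h+t\in\cH$.
If $D_{h',3-i}(\rho)\ge\tau/2$ for at least half of the layers $h'\in(h,h+t]$, then $D_{h,i}(\rho)\ge\tau$.
\end{enumerate}

Let $v$ be uniform on $\cV_{h,i}\setminus\cE$, which has at least $N/2$ elements.
Obtain $(\widetilde G,\widetilde G^\rho)$ from $(G,G^\rho)$ by replacing the pair at $v$ with an independent copy.
All records in $\cV_{h,i}\setminus\cE$ have the same law, so the three objects
\[
v,\qquad (G_v,G_v^\rho),\qquad (\widetilde G,\widetilde G^\rho)
\]
are independent.

Define $Y$ by \eqref{eq:gate}, taking the threshold and the children from $G_v$ and the values of the children from $x(\widetilde G)$.
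Define $Y^\rho$ in the same way from $G_v^\rho$ and $x(\widetilde G^\rho)$.
Put $y=\mathds 1\{Y>0\}$ and $y^\rho=\mathds 1\{Y^\rho>0\}$.

The run of a child's algorithm on $\widetilde G$ is independent of $v$, so it reads $v$ with probability at most $2q/N$.
Consequently $\E|Y-Y_v(G)|\le4b^3q/N\le b^{-9}$.
Since $h$ is good, $\E\,\err_v\le4b^{-9}$, and the Lipschitz property of $\err_v$ gives
\[
\E\big[\,|Y|\,|x_v(G)-y|\,\big]\le5b^{-9}.
\]
The threshold is independent of the rest of $Y$ and has density $1/(2b)$, so $\Pp(|Y|\le b^{-4})\le b^{-5}$.
It follows that $\E|x_v(G)-y|\le6b^{-5}$. In the same way, $\E|x_v(G^\rho)-y^\rho|\le6b^{-5}$.
Expanding $y-y^\rho$ into three differences and using $(a_1+a_2+a_3)^2\le3\sum_ja_j^2$, we obtain
\begin{equation}\label{eq:flip}
D_{h,i}(\rho)\ge\frac12\,\E\big(x_v(G)-x_v(G^\rho)\big)^2\ge\frac16\,\Pp(y\ne y^\rho)-6b^{-5}.
\end{equation}

For $\rho=1$, the variables $Y$ and $Y^\rho$ are independent, symmetric and without atoms.
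Hence $\Pp(y\ne y^\rho)=1/2$, and (C1) follows from \eqref{eq:flip}.

For (C2), condition on the event that record $v$ is not resampled, which has probability at least $1/2$.
Then $Y=\theta_v+Z$ and $Y^\rho=\theta_v+Z^\rho$, where $Z$ and $Z^\rho$ are sums over the same children.
Given $(\widetilde G,\widetilde G^\rho)$, the $2k$ pairs $(U_c,U^\rho_c)$ in these sums are i.i.d.\ in $[0,1]^2$, and
\[
\Sigma:=\E\big[(U_c-U_c^\rho)^2\mid\widetilde G,\widetilde G^\rho\big]
=\sum_{d\in[\ell]:\,h+d\in\cH}\frac{w_{h,h+d}^2}{2d\Lambda}\,\delta_{h+d,3-i}(\rho),
\]
where $\delta$ is evaluated at $(\widetilde G,\widetilde G^\rho)$.
The hypothesis of (C2) and the bound $b^2\ge2^{26}\Lambda$ give
\[
\E\Sigma\ge\frac t2\cdot\frac1{128\,t\Lambda}\cdot\frac\tau2\ge2^{17}b^{-6}.
\]
The coefficients in $\Sigma$ sum to at most $1$, so \eqref{eq:variance} gives $\Var(\Sigma)\le b^{-24}$.
Thus $\Sigma\ge2^{16}b^{-6}$ with probability at least $1/2$. Condition also on a pair $(\widetilde G,\widetilde G^\rho)$ for which this holds.

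We have $Z-Z^\rho=k^{-1/2}\sum_{j=1}^k\xi_j$, where the $\xi_j$ are i.i.d., symmetric and bounded by $2$.
Their variance is $\Sigma':=2\Var(U_c-U_c^\rho)$.
Since $U_c-U_c^\rho$ vanishes with probability at least $1/2$, the Cauchy--Schwarz inequality gives $\Sigma'\ge\Sigma\ge2^{16}/k$. Therefore
\[
\E(Z-Z^\rho)^4\le3\Sigma'^2+\frac{4\Sigma'}k\le4\Sigma'^2,
\qquad
\E|Z-Z^\rho|\ge\frac{\Sigma'^{3/2}}{(4\Sigma'^2)^{1/2}}\ge128\,b^{-3},
\]
where the second bound is H\"older's inequality.

Let $\mathsf{clip}$ be the projection onto $[-b,b]$.
Since $\E Z^4\le3$, we have $\E|Z-\mathsf{clip}(Z)|\le\E Z^4/b^3\le3b^{-3}$, and the same holds for $Z^\rho$.
Integrating over $\theta_v$, the conditional probability that $y\ne y^\rho$ equals
\[
\frac{\E|\mathsf{clip}(Z)-\mathsf{clip}(Z^\rho)|}{2b}\ge\frac{122\,b^{-3}}{2b}=61\tau .
\]
Removing the two conditionings gives $\Pp(y\ne y^\rho)\ge15\tau$. Now (C2) follows from \eqref{eq:flip}.

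\paragraph{Step 4: propagating past the bad layers.}
Let $n_0=\lfloor2F/\ell\rfloor+1$, so that $n/n_0\ge\frac13\min\{n,n\ell/F\}$.
We may assume $n/n_0\ge4$, since otherwise the proposition follows from $q\ge1$.
Choose $n_0$ disjoint intervals of $\lfloor n/n_0\rfloor$ layers each.
One of them, say $I$, contains $f\le F/n_0<\ell/2$ bad layers.

For $h\in I$, let $\psi(h)$ be the number of good layers of $I$ after $h$, minus the number of bad layers of $I$ after $h$.
We show by backward induction that
\begin{equation}\label{eq:induction}
D_{h,i}\big(2^{-\psi(h)^+}\big)\ge\tau\qquad\text{for every good $h\in I$ and both $i$.}
\end{equation}
If $\psi(h)\le0$, this is (C1). Suppose that $\psi(h)\ge1$.
The function $\psi$ moves in steps of size one and vanishes at the last layer of $I$.
So there is a least $t\ge1$ with $h+t\in I$ and $\psi(h+t)=\psi(h)-1$.
In $(h,h+t]$, the good layers outnumber the bad ones by exactly one, which gives $t\le2f+1\le\ell$.
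Every layer $h'$ in this range has $\psi(h')\ge\psi(h)-1\ge0$.
For the good ones, concavity, monotonicity and the induction hypothesis give
\[
D_{h',3-i}\big(2^{-\psi(h)}\big)\ge\tfrac12D_{h',3-i}\big(2^{-\psi(h)+1}\big)\ge\tfrac12D_{h',3-i}\big(2^{-\psi(h')}\big)\ge\frac\tau2 .
\]
Claim (C2) with $\rho=2^{-\psi(h)}$ completes the induction.

Since $F\le n/4$, we have $2f\le n/(2n_0)$. So $I$ contains a good layer, and its first good layer $h$ satisfies
\[
\psi(h)\ge|I|-1-2f\ge\frac{n}{2n_0}-2\ge\frac16\min\Big\{n,\frac{n\ell}F\Big\}-2 .
\]
By \eqref{eq:stable} and \eqref{eq:induction}, $q\ge\tau2^{\psi(h)}$. This is the claimed bound.\qed

\section{Discussion}\label{sec:discussion}

On large state spaces, a general-sum robust Markov game has planning horizon $\min\{H,H/(R\varepsilon)\}$, while a robust MDP has planning horizon $\min\{H,1/R\}$.
Tabular rates do not show this difference, because an algorithm that visits every state can afford a full backward pass.
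Zero-sum games keep the shorter horizon under contamination, where the reduced values still sum to a constant.
They lose it under TV, where each agent's adversary deletes a different part of the same transition.

Our results have several limits.
The exponents are tight only up to logarithmic factors, the constants are very large, and the lower bounds assume $R\le1/4$.
We do not know whether $\sqrt S$ in \eqref{eq:lower} can be replaced by $S$.
The lower bounds concern Markov policies, as in the tabular theory, and we make no claim about policies that react to the history of play.
Finally, the hard games have no structure in their state spaces. It would be useful to know which assumptions on function approximation restore the shorter horizon.

\appendix

\section{Proof of technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Suppose that $V_{h+1}=W_{h+1}+a$ for a constant $a$.
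By \eqref{eq:backup} and \eqref{eq:shift}, the robust backup of $V_{h+1}$ equals $\phi(P,W_{h+1})+R\min W_{h+1}+a$.
The last two terms depend on neither the state nor the action, so the first claim follows by backward induction.
The bound on $\gap(\pi)$ follows from $\min W^\star_{i,t}-\min W^\pi_{i,t}\le\bar g_t$.
The final identity is the first claim applied to a game in which every reward equals $1$.\qed

\subsection{Proof of Lemma~\ref{lem:trap}}

In a turn-based game, replacing $\pi$ by the product of its marginals changes no value.
Agent $i$ can then deviate to its own marginal, so $g_{i,t}\ge0$.

Let $W$ be $W^\pi_i$ or $W^\star_i$, and put $p_0=1/(4L)$.
For $s\ne z$ we have $W_t(s)\ge\Gamma_t/4$.
We show by backward induction that $W_t(z)\le\Gamma_t/4$.
Assume this at step $t+1$, so that $W_{t+1}(z)\le W_{t+1}(s_\circ)$.
Under TV, $\phi$ then discards mass $R$ from the move to $s_\circ$. Hence, in both models,
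\begin{equation}\label{eq:traprec}
W_t(z)=\gamma(1-p_0)W_{t+1}(z)+\gamma p_0W_{t+1}(s_\circ).
\end{equation}
The right side is at most $\gamma\Gamma_{t+1}/4+p_0L=\Gamma_t/4$, as required. Thus $z$ minimizes $W_t$.

Lemma~\ref{lem:reduce} and \eqref{eq:traprec} now give
\[
V^\star_{i,1}(z)-V^\pi_{i,1}(z)=g_{i,1}(z)+R\sum_{t=2}^Hg_{i,t}(z)=\gamma p_0\sum_{t=1}^{H-1}a_t\,g_{i,t+1}(s_\circ),
\]
where $a_1=1$ and $a_{t+1}=R+\gamma(1-p_0)a_t\in[0,1]$.
From $1-a_{t+1}\le\gamma(1-a_t)+p_0$ we get $1-a_t\le p_0L=1/4$.
Therefore $\gamma p_0a_t\ge\frac9{64L}\ge\frac1{8L}$.\qed

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:easy}}\label{app:upper}

\subsection{Analysis of Algorithm~\ref{alg}}

Fix a cutoff $\bar h$, a length $B$ and an accuracy $\zeta\in(0,1)$, and set
\[
K=\lceil8AL^2\zeta^{-2}\log A\rceil,\qquad M=\lceil16B^2L^2\zeta^{-2}\rceil .
\]
For $\bar h-B<h\le\bar h$, the procedure $\Plan(h,s,\bar h)$ makes at most $2(M^2K)^B$ calls.
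Let $\widetilde\pi_h(s)$ be the law of the action it returns.
Let $\widetilde W_{i,h}$ and $\widetilde W^\star_{i,h}$ be the reduced value and the reduced best-response value of $\widetilde\pi$ in the game that ends after step $\bar h$.
At a given $(h,s)$, put $\widetilde Q_i(\ba)=r_{i,h}(s,\ba)+\phi(P^0_{h,s,\ba},\widetilde W_{i,h+1})$.

\begin{lemma}\label{lem:plan}
For $\bar h-B<h\le\bar h$ and all $s$, $i$ and $a_i'$,
\[
\E_{\ba\sim\widetilde\pi_h(s)}\big[\widetilde Q_i(a_i',\ba_{-i})-\widetilde Q_i(\ba)\big]\le\zeta,
\qquad\text{and}\qquad \widetilde W^\star_{i,h}-\widetilde W_{i,h}\le\zeta\Gamma_h .
\]
\end{lemma}

\begin{proof}
By induction, the numbers $X_i$ and $\widehat W_i$ computed at step $h$ lie in $[0,\Gamma_h]\subseteq[0,L]$.
Let $\eta_h=\max_{i,s}\E|\widehat W_i-\widetilde W_{i,h}(s)|$, so that $\eta_{\bar h+1}=0$.
Given the past and the joint action $\ba$ of a round, the mean of $X_i$ is a fixed number $\overline X_i(\ba)$.

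The Wasserstein-1 distance on $\mathbb R$ is the $L^1$ distance between quantile functions, and also between distribution functions.
In particular, $\Phi$ is $1$-Lipschitz for it.
The expected distance from $\widehat\nu_i$ to the empirical law of the numbers $\widetilde W_{i,h+1}(s_j')$ is at most $\eta_{h+1}$.
The expected distance from that empirical law to the true law is at most $L/(2\sqrt M)$. Hence
\[
|\overline X_i(\ba)-\widetilde Q_i(\ba)|\le\eta_{h+1}+\frac{L}{2\sqrt M}.
\]
The output $\widehat W_i$ is an average of $M$ i.i.d.\ variables in $[0,L]$ with mean $\E_{\ba\sim\widetilde\pi_h(s)}\overline X_i(\ba)$.
So $\eta_h\le\eta_{h+1}+L/\sqrt M$, and consequently $|\overline X_i-\widetilde Q_i|\le BL/\sqrt M\le\zeta/4$.

For rewards in $[0,1]$ chosen by an adaptive adversary, EXP3 has expected regret at most $\sqrt{2KA\log A}$ against each fixed action \citep[Theorem~3.1]{bubeck}.
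To apply this to agent $i$, imagine that in every round we first draw $\ba_{-i}$ and then generate a copy of $X_i$ for each action of agent $i$.
Given the past, these copies are independent of that agent's own draw. We obtain
\[
\E_{\ba\sim\widetilde\pi_h(s)}\big[\overline X_i(a_i',\ba_{-i})-\overline X_i(\ba)\big]\le L\sqrt{\frac{2A\log A}K}\le\frac\zeta2 .
\]
This proves the first claim. The second follows by backward induction, using monotonicity and \eqref{eq:shift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $\zeta=\varepsilon/(2H)$ and $B=\min\{H,\lceil2LH/\varepsilon\rceil\}$.
Then $B\le3\Heff$ and $\log(M^2K)\lesssim\iota$, which gives the stated number of calls.

On the block that ends at $\bar h$, the deployed policy $\pi$ equals $\widetilde\pi$.
For $h$ in this block, monotonicity and \eqref{eq:shift} give $W^\pi_{i,h}\ge\widetilde W_{i,h}$ and $W^\star_{i,h}\le\widetilde W^\star_{i,h}+\gamma^{\bar h+1-h}\Gamma_{\bar h+1}$.
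By Lemma~\ref{lem:plan},
\[
\bar g_h\le\zeta\Gamma_h+\gamma^{\bar h+1-h}\Gamma_{\bar h+1}.
\]
Insert this into Lemma~\ref{lem:reduce}. The first terms contribute $\zeta H=\varepsilon/2$.
The second terms vanish on the last block.
On any other block they contribute at most $L$, because $\gamma^{j}+R\sum_{t=0}^{j-1}\gamma^t=1$ for every $j$.
There are at most $\varepsilon/(2L)$ such blocks, so $\gap(\pi)\le\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:easy}(i)}

Take $\zeta=\varepsilon/(20LH)$ and $B=\min\{H,\lceil L\log(1/\zeta)\rceil\}$. The number of calls is at most $\exp(CL\iota^2)$.
If the cutoff is smaller than $H$, then $L=1/R$ and $\gamma^B\le\zeta$.

Consider a zero-sum game under contamination.
Its reduced values are the values of a standard constant-sum game with discount $\gamma$, so $W^\pi_{1,h}+W^\pi_{2,h}=\Gamma_h$.\footnote{The robust values themselves need not have a constant sum.
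By Lemma~\ref{lem:reduce}, $V^\pi_{1,1}+V^\pi_{2,1}=H-R\sum_{t\ge2}(\max W^\pi_{1,t}-\min W^\pi_{1,t})$.
For this reason we pass from a CCE to its marginals at the level of $W$, and not at the level of $V$ as in \citet[Appendix~B]{jiao}.}
Let $v_{i,h}$ and $Q^\circ_i$ be the minimax value and the minimax Q-function of this discounted game.
Let $\widetilde v_{i,h}$ be its minimax value when it ends at the cutoff.

Fix a decision $(h,s)$.
We have $\widetilde W^\star_{i,h+1}\ge\widetilde v_{i,h+1}$ for both $i$, and $\sum_i\widetilde W_{i,h+1}=\sum_i\widetilde v_{i,h+1}$.
Lemma~\ref{lem:plan} then gives $|\widetilde W_{i,h+1}-\widetilde v_{i,h+1}|\le\zeta L$.
The cutoff changes the minimax Q-function at step $h$ by at most $\zeta L$, so $|\widetilde Q_i-Q_i^\circ|\le2\zeta L$.
Hence $\widetilde\pi_h(s)$ is a $5\zeta L$-CCE of the constant-sum matrix game $Q^\circ$.
Adding the two agents' inequalities shows that each marginal of $\widetilde\pi_h(s)$ holds the opponent to within $10\zeta L$ of its minimax value.

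The deployed policy $\pi$ is the product of these marginals.
Backward induction gives $W^\star_{i,h}\le v_{i,h}+10\zeta L\Gamma_h$ for both $i$.
Since $\pi$ is a product policy,
\[
W^\pi_{i,h}=\Gamma_h-W^\pi_{3-i,h}\ge\Gamma_h-W^\star_{3-i,h}\ge v_{i,h}-10\zeta L\Gamma_h .
\]
Thus $\bar g_h\le20\zeta L\Gamma_h$, and Lemma~\ref{lem:reduce} gives $\gap(\pi)\le\varepsilon$.

For one agent under either model, let $Q^\circ=r+\phi(P^0,W^\star_{h+1})$.
Now $\widetilde W^\star$ is the optimal reduced value up to the cutoff, so again $|\widetilde Q-Q^\circ|\le2\zeta L$.
The returned action is thus $5\zeta L$-optimal for $Q^\circ$ in expectation.
This gives $\bar g_h\le5\zeta L\Gamma_h$, and Lemma~\ref{lem:reduce} applies as before.\qed

\subsection{Proof of Theorem~\ref{thm:easy}(ii)}\label{app:needle}

We attach a trap to the tree example of \citet{kmn}.
Let $d=\min\{\lfloor L/4\rfloor,\lfloor\log_2S\rfloor-1\}$, and let $s_\circ$ be the root of a binary tree of depth $d$.
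The action of agent $1$ selects the child, and the leaves are absorbing.
A uniformly random \emph{special} leaf pays $3/4$ to agent $1$. All other vertices, and any absorbing padding states, pay $1/2$.
Add a trap for agent $1$ with exit $s_\circ$.
A second agent, if present, has no influence and receives $1-r_1$.
The transitions in the tree are deterministic, so what follows holds under both uncertainty models.

For $2\le t\le H/2$, let $\alpha_t$ be the probability that $\pi$, started at the root at step $t$, reaches the special leaf. Then
\[
g_{1,t}(s_\circ)=\tfrac14\gamma^d\,\Gamma_{t+d}\,(1-\alpha_t)\gtrsim L(1-\alpha_t).
\]
By Lemma~\ref{lem:trap}, if $\gap(\pi)\le c_0H$ and $c_0$ is small, the average of the $\alpha_t$ is at least $2/3$.
A sound planner therefore has $\E\alpha_t\ge1/2$ for some $t$.

The preprocessing and the $d$ decisions along a path use at most $(d+1)q$ calls in total.
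Until one of these calls is made at the special leaf, the answers are those of the tree with no special leaf.
Hence $\E\alpha_t\le((d+1)q+1)/2^d$.
It follows that $q\ge2^{d-1}/(d+2)\gtrsim2^{d/2}\gtrsim\min\{\sqrt S,2^{L/8}\}$.\qed

\section{Proof of Corollary~\ref{cor:standard}}\label{app:cor}

(i) Every contamination instance above has a single trap $z$.
Replace its kernel by $\overline P=\gamma P^0+R\delta_z$, where $\delta_z$ is the point mass at $z$.
By Lemmas~\ref{lem:reduce} and~\ref{lem:trap}, $z$ minimizes $V^\pi_{i,t}$ and $V^\star_{i,t}$ for each agent $i$ for which it is a trap.
For these agents, \eqref{eq:bellman} is therefore the standard Bellman recursion for $\overline P$.
The lower bound proofs use only the gaps of these agents, and a call to $\overline P$ can be simulated by one call to $P^0$.
So the proofs apply unchanged.

(ii) Take the game of case (a) with $R=1/4$ and $H=\lceil24\log_2S\rceil$.
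Then $L=4$, $\ell=2$, $n\ge6\log_2S$, and $b$ is a universal constant.
Form a discounted game whose states are the pairs $(t,s)$, with step $H$ followed by an absorbing state of reward zero.
Its stationary policies correspond to the Markov policies of the original game.
With discount $3/4$, its values and best-response values are $W^\pi$ and $W^\star$.

This game has $O(H^5q^2)$ states.
If $q<c\sqrt S/\log^3S$ for a small constant $c$, it can be padded to exactly $S$ states.
Let $\varepsilon_0=b^{-25}/128$.
By \eqref{eq:faulty}, a policy that is an $\varepsilon_0$-CCE from every state has no faulty layer.
We can then apply Proposition~\ref{prop:network} with $F=1$, as in Step 4 of the proof of Theorem~\ref{thm:lower}.
It gives $2q\ge2^{n/6}/(4b^4)\ge S/(4b^4)$, a contradiction for small $c$.\qed

\end{document}
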